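# How Far Apart Are Robustness and Privacy in High Dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi, Ullman, and Zakynthinou (ICML 2023) proved that, for one-dimensional tasks, the best error under $\varepsilon$-differential privacy matches the best error under about $\log(n)/\varepsilon$ adversarial corruptions. They remarked that in $d$ dimensions the equivalence should lose a factor of roughly $d$. Under pure differential privacy no such bound holds. Under approximate differential privacy, we determine the largest possible ratio between the two errors, up to polylogarithmic factors, for every norm on $\mathbb R^d$ and every $\varepsilon\le1$. The ratio is a geometric quantity defined through random walks, and it lies between $\sqrt d$ and $d$. It is $d$ for the $\ell_1$ norm and $\min\{d,\sqrt{d/\varepsilon}\}$ for the Euclidean norm, and we compute it for all $\ell_p$ norms. Our main result is the lower bound: for each norm, we construct an iid estimation task on which every private estimator loses this factor. We match it with a new black-box transformation, which smooths the robust estimator and adds Gaussian noise.

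## 1 Introduction

*Differential privacy (DP)* and *robustness* both limit the influence that a few samples can have on an estimator. Dwork and Lei [DL09] first used this resemblance to design private algorithms. Asi, Ullman, and Zakynthinou [AUZ23] and Hopkins, Kamath, Majid, and Narayanan [HKMN23] later gave black-box transformations. Under these, an estimator of a $d$-dimensional statistic that withstands about $d/\varepsilon$ corruptions becomes private at a constant-factor cost in error.

In one dimension, [AUZ23] deduced an equivalence. Under mild conditions, the private minimax error has the same order as the robust minimax error at corruption rate $\tau=\Theta(\log(n)/n\varepsilon)$. This is the natural rate for the comparison, since it is the robustness that group privacy provides. They remark without proof that in dimension $d$ the errors differ by a factor of roughly $d$ [AUZ23, Section 1.1]. They also ask when a black-box transformation can be optimal in high dimensions.

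Their transformations apply to any norm, and their bounds see only its dimension. In this paper we find the best possible form of the equivalence for each individual norm.

### 1.1 Our Contributions

Let $X=(\mathbb R^d,\|\cdot\|)$. We call the supremum of $\alpha_{\rm priv}/\alpha_{\rm rob}$ over all estimation tasks with error measured in $X$ the *gap* of $X$. Here $\alpha_{\rm priv}$ is the $(\varepsilon,\delta)$-DP minimax error, and $\alpha_{\rm rob}$ is the minimax error at corruption rate $\Theta(\log(n)/n\varepsilon)$. Both use $n$ samples.

**A characterization of the gap.** Let $k=\lceil1/\varepsilon\rceil$. Consider a map from a graph into $X$ that changes by at most $1$ along any path of $k$ edges, and record its displacement over $k^2$ steps of a random walk. Let $\Psi_k(X)$ be the least expected norm of a Gaussian vector whose covariance ellipsoid covers every such displacement in mean square (Definition 2.2).

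**Theorem 1.1 (Informal, Corollary 5.1).** *For every $X$, every $\varepsilon\in(0,1]$, every $n\ge\mathrm{poly}(d/\varepsilon)$, and $\delta=1/\mathrm{poly}(n)$, the gap of $X$ is $\Psi_{\lceil 1/\varepsilon\rceil}(X)$ up to $\mathrm{polylog}(n)$ factors.*

The lower bound applies to all private estimators, black-box or not. The upper bound comes from a black-box transformation that adds Gaussian noise whose shape depends only on $X$ and $\varepsilon$.

**Applications to specific norms.** For constant $\varepsilon$, the gap is the least expected norm of a Gaussian whose covariance ellipsoid contains the unit ball. For $\varepsilon\le1/d$ there is another explicit formula (Corollary 6.3). For $\ell_p$ norms we obtain the entire dependence on $\varepsilon$ (Corollary 6.4).

| Norm | Gap, up to polylogarithmic factors |
|---|---|
| $\ell_1$ | $d$ |
| $\ell_p$, $1\le p\le2$ | $\min\{d,\ d^{1/p}\varepsilon^{-(1-1/p)}\}$ |
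| $\ell_2$ | $\min\{d,\ \sqrt{d/\varepsilon}\}$ |
| $\ell_p$, $2\le p\le\infty$ | $\min\{d^{1/2+1/p},\ \sqrt{d/\varepsilon}\}$ |

Thus the factor $d$ cannot be improved in general. For the Euclidean norm and constant $\varepsilon$, it improves to $\sqrt d$ and no further.

**A lower bound from random walks.** Group privacy hides about $1/\varepsilon$ arbitrary changes to a dataset. However, Hellinger distance is Euclidean, so privacy hides about $1/\varepsilon^2$ steps of a stationary reversible walk. We encode a walk on an arbitrary bounded-degree graph in about $1/\varepsilon$ records, and we ask for the sum of the values at the positions of many independent walks. Redundant records prevent an adversary from disturbing more than a few summands. A private estimator remains uncertain about all of them, and a discrepancy argument turns this uncertainty into error.

### 1.2 Related Work

**Transformations from robustness to privacy.** The closest works are [AUZ23, HKMN23], whose analyses compare volumes of balls. Increasing the smoothing radius in the truncated mechanism of [AUZ23, Section 5] bounds the gap by $O(d)$. Applying that mechanism coordinatewise gives $\tilde O(\sqrt d)$ for $\ell_\infty$. Subsample-and-aggregate methods such as [TCKMS22] can lose only about $\sqrt d$ in the Euclidean norm, but they need an estimator that is accurate on a small fraction of the samples. Relations between sensitivity and statistical accuracy were studied recently in [CLB26, IKMS26].

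**Lower bounds and optimality of Gaussian noise.** At suitably small sample sizes, the $\ell_2$ and $\ell_\infty$ lower bounds in the table can be read from fingerprinting bounds for Gaussian means [KLSU19]. Discrepancy lower bounds for privacy are due to Muthukrishnan and Nikolov [MN12]. Gaussian noise is known to be near-optimal for linear queries [NTZ13] and for unbiased mean estimation [NT24]. Our estimators are arbitrary nonlinear functions, and our hard tasks must be robustly solvable from iid samples. To the best of our knowledge, the gap has not been characterized before.

**Tools from metric geometry.** Lipschitz extensions entered private data analysis in [BBDS13, KNRS13]. Their duality with reversible Markov chains is due to Ball [Bal92], and Lemma 3.1 combines his idea with expander degree reduction [PY91]. We also use the martingale decomposition of [NPSS06] and the mod-2 graph covers used in [AGS12].

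### 1.3 Organization

Section 2 gives background and defines $\Psi_k$. Section 3 presents the transformation, and Section 4 proves the lower bound. Section 5 combines them and treats pure DP. Section 6 evaluates $\Psi_k$, and Section 7 concludes. Two standard lemmas are proved in Appendix A.

## 2 Preliminaries and Background

**Additional Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $d_H$ for Hamming distance. For $Q\succ0$, let $|x|_Q=\sqrt{x^\top Qx}$ and
$$\ell(Q)=\mathbb E\|Z\|,\qquad Z\sim\mathcal N(0,Q^{-1}).$$

### 2.1 Robust and Private Estimation

A *task* consists of a countable data domain, a family $\mathcal P$ of distributions on it, and a statistic $\mu:\mathcal P\to\mathbb R^d$. Countability avoids questions of measurability. Our lower bounds use finite domains.

A deterministic estimator $A$ is *$(\tau,\beta,\alpha)$-robust* if the following holds for each $P\in\mathcal P$. With probability at least $1-\beta$ over $S\sim P^n$, every $S'$ with $d_H(S,S')\le n\tau$ satisfies $\|A(S')-\mu(P)\|\le\alpha$. Allowing randomization changes only constants [AUZ23, Appendix A.1]. Let $\alpha_{\rm rob}(\tau,\beta)$ be the infimum of the achievable $\alpha$.

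An algorithm $A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all events $E$ whenever $d_H(S,S')\le1$. Let $\alpha_{\rm priv}(\varepsilon,\delta,\beta)$ be the infimum of the errors that such an algorithm can guarantee with probability $1-\beta$ for every $P\in\mathcal P$. We use the Laplace and Gaussian mechanisms, composition, and group privacy [DR14].

### 2.2 Stable Maps and Random Walks

**Definition 2.1 ($k$-stable map).** A map $f$ from the vertices of a graph to $X$ is *$k$-stable* if $\|f(u)-f(v)\|\le1$ whenever $\operatorname{dist}(u,v)\le k$.

Such a map satisfies $\|f(u)-f(v)\|\le\lceil\operatorname{dist}(u,v)/k\rceil$.

A *sparse graph* is a finite loopless multigraph of maximum degree at most $4$, possibly disconnected. Its *walk* $V_0,V_1,\dots$ starts at a uniform vertex. At each step it crosses each incident edge with probability $1/8$, and otherwise stays in place. The transition matrix is $\Pi=I-\Delta/8$, where $\Delta$ is the Laplacian. It is symmetric with spectrum in $[0,1]$. Define
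$$\Sigma_T(G,f)=\mathbb E[yy^\top],\qquad y=f(V_T)-f(V_0).$$

**Definition 2.2.** A matrix $Q\succ0$ is *$k$-admissible* if $\operatorname{tr}(Q\,\Sigma_{k^2}(G,f))\le1$ for every sparse graph $G$ and every $k$-stable $f$ on $G$. We set
$$\Psi_k(X)=\inf\{\ell(Q):Q\text{ is $k$-admissible}\}.$$

For a real function $a$ on the vertices,
$$\mathbb E(a(V_T)-a(V_0))^2=\tfrac{2}{|V(G)|}\langle a,(I-\Pi^T)a\rangle.\tag{1}$$
For $x\in[0,1]$, the function $T\mapsto1-x^T$ is nondecreasing and concave. Hence, for any $f$,
$$\Sigma_T\preceq\Sigma_{T'}\preceq(T'/T)\,\Sigma_T\qquad(1\le T\le T').\tag{2}$$
A single edge whose endpoint values differ by a unit vector $x$ has $\Sigma_{k^2}\succeq\Sigma_1=xx^\top/8$. Therefore every admissible $Q$ satisfies
$$|x|_Q\le\sqrt8\,\|x\|\ \text{ for all }x,\qquad\text{and so}\qquad\Psi_k(X)\ge\sqrt d/4.\tag{3}$$

### 2.3 Hereditary Discrepancy

For $y_1,\dots,y_m\in X$, let
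$$\operatorname{hd}(y)=\max_{I\subseteq[m]}\ \min_{x\in\{\pm1\}^I}\Big\|\sum_{i\in I}x_iy_i\Big\|.$$
We use the factorization theorem of Dadush, Nikolov, Talwar, and Tomczak-Jaegermann.

**Theorem 2.3 ([DNTT18]).** *For any norm on $\mathbb R^d$, if $\operatorname{hd}(y)<r$, then some $Q\succ0$ satisfies $|y_i|_Q\le1$ for all $i$ and $\ell(Q)\le Cr\log^{5/2}(2d)$.*

## 3 A Transformation for Approximate DP

### 3.1 Smoothing a Stable Map

A stable map may make its entire change across one edge. We show that it is close to a map that changes slowly. Although admissibility involves only sparse graphs, the conclusion holds for graphs of any degree.

**Lemma 3.1 (Smoothing).** *Let $Q$ be $k$-admissible and let $f$ be $k$-stable on a countable graph $H$. There is a map $F$ with $|F(v)-f(v)|_Q\le C$ at every vertex and $|F(u)-F(v)|_Q\le C/k$ on every edge.*

*Proof.* It suffices to treat finite $H$. The countable case follows by exhausting $H$ with finite induced subgraphs and taking a diagonal subsequence. Set $F=f$ at isolated vertices. For an edge $e=uv$, let
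$$\operatorname{cost}_e(F)=k^2|F(u)-F(v)|_Q^2+|F(u)-f(u)|_Q^2+|F(v)-f(v)|_Q^2 .$$
These functions are convex in $F$. By the minimax theorem, it suffices to find, for each distribution on edges, an $F$ of average cost at most $C$. At the price of a factor $2$, we may take the distribution to be positive and rational. After duplicating edges, it is uniform on $m$ edges.

Build a sparse graph $G$ with one node for each of the $2m$ edge ends. Join the two ends of each edge. On the set of ends at each vertex $v$, called its *cloud*, place a graph of degree at most $3$ with Laplacian spectral gap at least $c$. Such expanders exist in every size. Let $v_a$ be the vertex whose cloud contains node $a$. Then $\tilde f(a)=f(v_a)$ is $k$-stable on $G$.

Let $\tilde F=(I+k^2\Delta)^{-1}\tilde f$. For $x\in[0,8]$,
$$1-(1-x/8)^{k^2}\ge\frac{k^2x}{8+k^2x}\ge\frac18\cdot\frac{k^2x}{1+k^2x}.$$
Working in $Q$-orthonormal coordinates, and using (1) and admissibility, we get
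$$\sum_a|\tilde F(a)-\tilde f(a)|_Q^2+k^2\!\!\sum_{ab\in E(G)}\!\!|\tilde F(a)-\tilde F(b)|_Q^2=\Big\langle\tilde f,\frac{k^2\Delta}{I+k^2\Delta}\tilde f\Big\rangle\le8\langle\tilde f,(I-\Pi^{k^2})\tilde f\rangle\le8m.$$

Let $F(v)$ be the average of $\tilde F$ over the cloud of $v$. Jensen's inequality gives $\sum_a|F(v_a)-f(v_a)|_Q^2\le8m$. The spectral gap gives $\sum_a|\tilde F(a)-F(v_a)|_Q^2\le Cm/k^2$. By the triangle inequality, $|F(u)-F(v)|_Q^2$ sums to at most $Cm/k^2$ over the $m$ edges of $H$. The average cost is therefore at most $C$. ∎

### 3.2 Robust to Private

As in [AUZ23, Section 5], we first test privately that the input is far from unstable datasets. We then release the smoothed estimator with Gaussian noise.

> **Algorithm 1.** *Input:* a dataset $S$ and a $(\tau,\beta,\alpha)$-robust estimator $f$, with $\alpha>0$.
>
> 1. Let $k=\lceil1/\varepsilon\rceil$, and fix a $k$-admissible $Q$ with $\ell(Q)\le2\Psi_k(X)$.
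> 2. Let $\mathcal G$ be the set of datasets $S_0$ such that $\|f(S_1)-f(S_0)\|\le2\alpha$ whenever $d_H(S_0,S_1)\le k$.
> 3. Apply Lemma 3.1 to $f/(2\alpha)$ on the graph of neighboring datasets in $\mathcal G$. Multiply the result by $2\alpha$ to obtain $F$, and set $F=f$ outside $\mathcal G$.
> 4. Let $D(S)$ be the distance from $S$ to the complement of $\mathcal G$, capped at $n+1$.
> 5. If $D(S)+\mathrm{Lap}(2/\varepsilon)\le1+2\log(1/\delta)/\varepsilon$, return $0$.
> 6. Otherwise return $F(S)+C\alpha\sqrt{\log(1/\delta)}\,Z$, where $Z\sim\mathcal N(0,Q^{-1})$.

**Theorem 3.2 (Robust-to-private).** *Let $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$, and suppose $5\log(1/\beta\delta)/(n\varepsilon)\le\tau\le1$. Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability at least $1-3\beta$, its error is at most*
$$C\alpha\,\Psi_{\lceil1/\varepsilon\rceil}(X)\sqrt{\log(1/\delta)\log(1/\beta)}.$$

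*Proof.* We first prove privacy. Steps 1–3 do not depend on $S$. Let $S,S'$ be neighbors. If both lie in $\mathcal G$, then $|F(S)-F(S')|_Q\le C\alpha\varepsilon$. We are then composing an $\varepsilon/2$-DP test with an $(\varepsilon/2,\delta)$-DP Gaussian mechanism. Otherwise $D(S),D(S')\le1$, and both runs return $0$ with probability at least $1-\delta/2$.

We now prove accuracy. Condition on the robustness event. All datasets within distance $\lfloor n\tau\rfloor-k$ of $S$ lie in $\mathcal G$, so $D(S)\ge1+2\log(1/\beta\delta)/\varepsilon$. The test therefore passes with probability at least $1-\beta$. By Lemma A.1(b), $\|F(S)-f(S)\|\le C\alpha\ell(Q)$, and $\|Z\|\le C\ell(Q)\sqrt{\log(1/\beta)}$ with probability at least $1-\beta$. Finally, $\|f(S)-\mu\|\le\alpha\le4\alpha\Psi_k(X)$ by (3). ∎

## 4 A Matching Lower Bound

Our main theorem shows that no private estimator improves on Algorithm 1 in the worst case, beyond logarithmic factors.

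**Theorem 4.1 (Lower bound).** *Let $X$ be a $d$-dimensional normed space. Let $\varepsilon\in(0,1]$, $\lambda\ge1$, $\beta\in(0,1/100]$, and $L=\log\frac{d\lambda}{\varepsilon\beta}$. Suppose $n\ge(2d\lambda/\varepsilon)^CL$ and $\delta\le e^{-CL}$. Then there is a task on a finite domain with*
$$\alpha_{\rm rob}\Big(\frac{\lambda}{n\varepsilon},\beta\Big)\le1\qquad\text{and}\qquad\alpha_{\rm priv}\Big(\varepsilon,\delta,\frac1{10}\Big)\ge\frac{\Psi_{\lceil1/\varepsilon\rceil}(X)}{C\lambda^2L^9}.$$

Throughout this section, $k=\lceil1/\varepsilon\rceil$ and $\Psi=\Psi_k(X)$.

### 4.1 Displacements with Large Discrepancy

We first find one walk that is hard for every noise covariance.

**Lemma 4.2.** *There are a sparse graph $G$ and a $k$-stable map $f$ such that $\ell(Q)^2\operatorname{tr}(Q\,\Sigma_{k^2}(G,f))\ge\Psi^2/2$ for all $Q\succ0$.*

*Proof.* Let $\mathcal S$ be the set of all matrices $\Sigma_{k^2}(G,f)$ in Definition 2.2. It is bounded. Disjoint unions show that it is closed under rational convex combinations, so its closure $\bar{\mathcal S}$ is compact and convex. The set $\mathcal Q=\{Q\succ0:\ell(Q)\le1\}$ is convex by Lemma A.1(c). By homogeneity,
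$$\Psi^2=\inf_{Q\in\mathcal Q}\max_{\Sigma\in\bar{\mathcal S}}\operatorname{tr}(Q\Sigma).$$
The minimax theorem gives $\Sigma^*\in\bar{\mathcal S}$ with $\operatorname{tr}(Q\Sigma^*)\ge\Psi^2$ on $\mathcal Q$. A union of $d$ single edges gives a positive definite $\Sigma^0\in\mathcal S$. Any $\Sigma\in\mathcal S$ close enough to $(\Sigma^*+\Sigma^0)/2$ satisfies $\Sigma\succeq\Sigma^*/2$, which proves the lemma. ∎

Fix this $G$ and $f$ for the rest of the section.

**Lemma 4.3.** *There is an $m\le(2dk)^C$ such that the following holds for each $1\le T\le k^2$. If $y_1,\dots,y_m$ are independent copies of $y=f(V_T)-f(V_0)$, then with probability at least $0.9$,*
$$\operatorname{hd}(y_1,\dots,y_m)\ge\frac{c\,\Psi\sqrt T}{k\log^{5/2}(2d)}.$$

*Proof.* Let $\eta=(16dk^2)^{-2}$ and $m=\lceil Cd^2\eta^{-1}\log(1/\eta)\rceil$. The sets $\{y:|y|_Q>1\}$ are halfspaces in the variable $yy^\top$, so they have VC dimension at most $d^2+1$. By the $\eta$-net theorem [HW87], with probability at least $0.9$, every $Q$ with $\max_i|y_i|_Q\le1$ has $\Pr[|y|_Q>1]\le\eta$. Assume this event, and take any such $Q$.

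John's theorem gives $Q_J$ with $|x|_{Q_J}\le\|x\|\le\sqrt d\,|x|_{Q_J}$, and hence $\ell(Q_J)\le d$. Put
$$Q'=Q_J/(\eta k^2),\qquad Q^*=(Q^{-1}+Q'^{-1})^{-1}.$$
Then $Q^*\preceq Q$ and $Q^*\preceq Q'$. Since $\|y\|\le k$, splitting on whether $|y|_Q\le1$ gives $\mathbb E|y|_{Q^*}^2\le2$. Lemma A.1(a) gives $\ell(Q^*)\le\ell(Q)+dk\sqrt\eta$. By Lemma 4.2 and (2),
$$\Psi\le\frac{2k}{\sqrt T}\big(\ell(Q)+dk\sqrt\eta\big)\le\frac{2k}{\sqrt T}\ell(Q)+\frac18 .$$
By (3), $\ell(Q)\ge\Psi\sqrt T/(4k)$. This holds for every $Q$ with $\max_i|y_i|_Q\le1$, so Theorem 2.3 gives the claim. ∎

The next lemma turns a failure of reconstruction into a partial coloring.

**Lemma 4.4.** *Let $b$ be uniform in $\{0,1\}^I$. Let $M$ be a random vector with $\Pr[\|M-z-\sum_ib_iy_i\|\le r]\ge0.9$, where $z$ and the $y_i$ are fixed. Suppose every randomized guess $b'$ computed from $M$ has $\mathbb E\,d_H(b,b')\ge0.4|I|$. Then some $x\in\{0,\pm1\}^I$ with at least $|I|/5$ nonzero entries satisfies $\|\sum_ix_iy_i\|\le2r$.*

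*Proof.* Given $M$, draw $b'$ independently from the conditional law of $b$. By Jensen's inequality, $M$ is $r$-accurate for both $b$ and $b'$ with probability at least $0.81$. If $d_H(b,b')<|I|/5$ throughout this event, then $\mathbb E\,d_H(b,b')\le0.39|I|$, a contradiction. Take $x=b-b'$ at an outcome in the event with $d_H(b,b')\ge|I|/5$. ∎

### 4.2 From Tables to iid Samples

A *table problem* is a set $\mathcal T\subseteq\Omega^N$ of valid tables, with $\Omega$ finite, together with a map $\mu:\mathcal T\to X$. Its modulus is
$$\omega(h)=\max\{\|\mu(t)-\mu(t')\|:t,t'\in\mathcal T,\ d_H(t,t')\le h\}.$$
Fix $\nu$ with $\log(N/\beta)\le\nu\le n/N$. For any $t\in\Omega^N$, let $P_t$ give mass $\nu/n$ to each record $(a,t_a)$ with $a\in[N]$, and the remaining mass to $\bot$. The associated task is to estimate $\mu(t)$ from $P_t^n$, for $t\in\mathcal T$.

Write $\operatorname{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_{L_2}$. This is at least the total variation distance.

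**Lemma 4.5.** *(a) For every integer $K\ge1$, the associated task has a $(K/n,\beta,\omega(4K))$-robust estimator.*

*(b) Let $A$ be $(\varepsilon,\delta)$-DP with $\delta\le\min\{\varepsilon^2/2,e^{-9\nu}\}$, and let $M(t)$ be its output on a sample from $P_t^n$. If $t,t'\in\Omega^N$ differ in one cell, then for all events $E$,*
$$\operatorname{Hel}(M(t),M(t'))\le3\varepsilon\nu,\qquad\Pr[M(t)\in E]\le e^{6\nu}\Pr[M(t')\in E]+0.01 .$$

*Proof.* (a) Fill each cell from the first record bearing its index, leaving it blank if there is none. Return $\mu$ of a nearest valid table. With probability at least $1-Ne^{-\nu}\ge1-\beta$, the clean sample contains every cell. In that case $K$ corruptions spoil at most $2K$ cells, so the chosen table is within distance $4K$ of $t$.

(b) Let $p,p'$ be the output densities of $A$ on neighboring datasets. Put $\rho=(p-e^\varepsilon p')_++(p'-e^\varepsilon p)_+$, so that $\int\rho\le2\delta$. Pointwise,
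$$|\sqrt p-\sqrt{p'}|\le(e^{\varepsilon/2}-1)\sqrt{\min(p,p')}+\sqrt\rho.$$
Hence $\operatorname{Hel}(p,p')\le\varepsilon+\sqrt{2\delta}\le2\varepsilon$.

Couple $P_t^n$ and $P_{t'}^n$ by drawing the same cell indices. The samples differ in $J\sim\mathrm{Bin}(n,\nu/n)$ records. The triangle inequality and joint convexity of $\operatorname{Hel}^2$ give
$$\operatorname{Hel}^2(M(t),M(t'))\le4\varepsilon^2\,\mathbb EJ^2\le8\varepsilon^2\nu^2.$$
A Chernoff bound gives $\Pr[J>6\nu]\le2^{-6\nu}$. So group privacy yields
$$\Pr[M(t)\in E]\le e^{6\nu}\big(\Pr[M(t')\in E]+6\nu\delta\big)+2^{-6\nu}.$$
Since $\nu\ge\log100$, the additive terms total at most $0.01$. ∎

### 4.3 Encoding a Walk in a Short Table

We have no bound on the size of $G$, but our tables must be short. The following encoding has length independent of $G$.

**Lemma 4.6 (Encoding).** *Let $h\ge1$ be an integer and $q=500h$. There is a stationary reversible finite Markov chain whose states $u$ carry a vertex $v(u)$ of $G$ and a codeword of $q$ cells, such that:*

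1. *the vertex follows the walk on $G$;*
2. *each step changes at most one cell of the codeword;*
3. *if the codewords of $u,u'$ differ in at most $h$ cells, then $\operatorname{dist}(v(u),v(u'))<2h$.*

*Proof.* We first color the edges with $q$ colors so that every simple path of $2h$ edges uses more than $h$ colors. Under a uniformly random coloring, a given path fails with probability at most $\binom qh(h/q)^{2h}\le(eh/q)^h$. It shares an edge with at most $(2h)^24^{2h}\le64^h$ such paths, counting itself. Since $e(64e/500)^h\le1$, the Lovász local lemma gives the coloring. Call the color classes $E_1,\dots,E_q$.

Choose a root in each component, and let $o(v)$ be the root of the component of $v$. A state is a pair $(v,W)$, where $W$ is a set of edges in that component whose set of odd-degree vertices is $\{v\}\triangle\{o(v)\}$. When the walk crosses an edge $e$, replace $W$ by $W\triangle\{e\}$.

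Start with $v$ uniform and $W$ uniform given $v$. The number of choices of $W$ is constant on each component, and the transition probabilities are symmetric. The chain is therefore stationary and reversible.

Cell $j$ of the codeword holds $(o(v),W\cap E_j)$. Properties 1 and 2 are immediate. For property 3, the two codewords agree in some cell, so the roots agree. The odd-degree vertices of $W\triangle W'$ then form the set $\{v\}\triangle\{v'\}$. If $v\ne v'$, it follows that $W\triangle W'$ contains a simple path from $v$ to $v'$. This path uses at most $h$ colors, so it has fewer than $2h$ edges. ∎

### 4.4 Proof of Theorem 4.1

Let $\nu=C_0L$ for a sufficiently large universal constant $C_0$, and let $h=4\lceil\lambda/\varepsilon\rceil$.

We may assume $\Psi\ge\nu^9$. Otherwise take two distinct distributions at total variation distance at most $1/(2n)$, with statistics $\pm x$ for a unit vector $x$. The constant estimator $0$ has error $1$, and no estimator has smaller error with probability $0.9$.

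Take $m$ from Lemma 4.3 and set $T=\max\{1,\lfloor\varepsilon^{-2}\nu^{-4}\rfloor\}$. Then $T\le k^2$ and $k/\sqrt T\le3\nu^2$. So with probability at least $0.9$, independent $T$-step displacements $y_1,\dots,y_m$ satisfy
$$\operatorname{hd}(y)\ge c\,\Psi/\nu^{4.5}.\tag{4}$$

In each of two cases we build a table problem with $N\le(2d\lambda/\varepsilon)^C$ cells, where the exponent does not depend on $C_0$. Thus $\nu\ge\log(N/\beta)$. The assumptions on $n$ and $\delta$ give the other hypotheses of Lemma 4.5. Suppose a private estimator for the associated task has error $r$ with probability at least $0.9$, and define $M$ as in that lemma. We will show that
$$\omega(h)\le C\lambda^2\nu^3\qquad\text{and}\qquad r\ge c\,\Psi/\nu^{5.5}.\tag{5}$$
Dividing $\mu$ by $C\lambda^2\nu^3$ and applying Lemma 4.5(a) then proves the theorem.

**Case 1: $\varepsilon\le\nu^{-2}$.** Let $g=\lfloor1/(\varepsilon\nu^2)\rfloor\ge1$. A valid table has $m$ blocks. Block $i$ consists of the codeword of a state $u_i$ from Lemma 4.6, followed by $g$ *copy cells* that each hold $v(u_i)$. The statistic is $\mu=\sum_if(v(u_i))$.

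Consider two valid tables at distance at most $h$. Because of the copy cells, their vertices differ in at most $h/g$ blocks. In each such block the vertices are at distance less than $2h$. Therefore
$$\omega(h)\le(h/g)\lceil2h/k\rceil\le C\lambda^2\nu^2.$$

To bound $r$, let $(U_i^0,U_i^1)$, for $i\in[m]$, be the endpoints of independent $T$-step runs of the chain. Put $y_i=f(v(U_i^1))-f(v(U_i^0))$. For $b\in\{0,1\}^m$, let $t(b)$ be the valid table with block $i$ in state $U_i^{b_i}$. Then
$$\mu(t(b))=\mu(t(0))+\sum_ib_iy_i.$$

Fix $b$ and $i$, and condition on the other blocks. For a state $u$, form the table in which block $i$ has the codeword of $u$ and a fixed symbol in every copy cell. This table need not be valid. Let $\Phi(u)\in L_2$ be the square root of the density of $M$ on it.

By Lemma 4.5(b), each step of the chain moves $\Phi$ by at most $\theta=3\varepsilon\nu$. Restoring the copy cells at the two endpoints costs at most $2g\theta$. By Lemma A.2, with probability at least $1-4e^{-\nu}$,
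$$\operatorname{Hel}\big(M(t(b)),M(t(b\oplus e_i))\big)\le\theta\big(2g+1+2\sqrt{2T\nu}\big)\le\frac9\nu+\frac9{\sqrt\nu}\le0.1 .$$

Call $b$ *bad* if this distance exceeds $0.1$ for some $i$. The expected fraction of bad $b$ is at most $4me^{-\nu}\le0.04$. With probability at least $0.6$, the fraction is at most $0.1$. Fix endpoints for which both this and (4) hold.

Let $I\subseteq[m]$. By averaging, we can fix the bits outside $I$ so that at most a $0.1$ fraction of the resulting subcube is bad. For each $i\in I$, flipping $b_i$ then changes the law of $M(t(b))$ by at most $0.2$ in total variation, on average over the subcube. So every guess of $b_i$ is wrong with probability at least $0.4$.

Lemma 4.4 now colors at least a fifth of $I$ at cost $2r$. Since $I$ was arbitrary, we may repeat on the uncolored indices. This gives $\operatorname{hd}(y)\le Cr\log(2m)\le Cr\nu$. Together with (4), it proves (5).

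**Case 2: $\varepsilon>\nu^{-2}$.** Here a single cell need not be hidden, so we store many bits in each cell. We have $T=1$. Fix $y_1,\dots,y_m$ satisfying (4); each has norm at most $1$.

Let $s=\lceil1400\nu\rceil$. A valid table has $m$ cells, each holding a set $J_a\subseteq[m]$ of size at most $2s$. The statistic is $\mu=\sum_a\sum_{i\in J_a}y_i$. Then $\omega(h)\le4sh\le C\lambda\nu^3$.

Given $I\subseteq[m]$ with $|I|\ge s$, partition it into groups $I_a$ of sizes between $s$ and $2s$. For uniform $b\in\{0,1\}^I$, set $J_a=\{i\in I_a:b_i=1\}$, and leave the other cells empty. Let $b'$ be any guess computed from $M$.

If cell $a$ were emptied, $b'$ would be independent of the bits in $I_a$. By Hoeffding's inequality, it would match more than $55\%$ of them with probability at most $e^{-s/200}$. Apply Lemma 4.5(b) to the algorithm that outputs the guess, for each $b$, and average. On the actual table, the same event has probability at most $e^{6\nu-s/200}+0.01\le0.02$.

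Thus $\mathbb E\,d_H(b,b')\ge0.98\cdot0.45\,|I|\ge0.4|I|$, and Lemma 4.4 applies. Iterate until fewer than $s$ indices remain, and sign those arbitrarily. This gives $\operatorname{hd}(y)\le Cr\nu+s$. Since $\Psi\ge\nu^9$, the right side of (4) is at least $2s$, and (5) follows. ∎

## 5 Implications of Our Bounds

### 5.1 The Gap under Approximate DP

**Corollary 5.1 (Characterization).** *There is a universal constant $C_*$ with the following property. Fix constants $a\ge C_*$ and $a'\ge5(a+1)$, and set $\delta=n^{-a}$ and $\tau=a'\log(n)/(n\varepsilon)$. For every $d$-dimensional $X$, every $\varepsilon\in(0,1]$, and every $n\ge\max\{(2d/\varepsilon)^{C_*},n_0\}$,*
$$\frac{\Psi_{\lceil1/\varepsilon\rceil}(X)}{\log^{11}n}\ \lesssim\ \sup_{\text{tasks}}\frac{\alpha_{\rm priv}(\varepsilon,\delta,3/n)}{\alpha_{\rm rob}(\tau,1/n)}\ \lesssim\ \Psi_{\lceil1/\varepsilon\rceil}(X)\log n .$$
*Here $0/0=0$, and $n_0$ and the implied constants depend only on $a,a'$.*

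*Proof.* Apply Theorems 3.2 and 4.1 with $\beta=1/n$ and $\lambda=a'\log n$. For large $C_*$ and $n_0$ we have $L\le3\log n$, and the hypotheses of both theorems hold. ∎

### 5.2 The Gap under Pure DP

Approximate DP is needed in Corollary 5.1. A standard packing argument [HT10] shows that, when $\tau$ does not grow with $d$, a factor of $d$ does not suffice for pure DP.

**Proposition 5.2.** *Let $\nu=4K+8\log(1/\beta)\le n$ and $d>3\varepsilon\nu+2$. In any $d$-dimensional norm, some task with $\|\mu\|\le1$ has $\alpha_{\rm rob}(K/n,\beta)=0$ and $\alpha_{\rm priv}(\varepsilon,0,1/10)\ge1/4$.*

*Proof.* Take $2^d$ points in the unit ball at mutual distance at least $1/2$. For each point $x$, let $P_x$ output $x$ with probability $\nu/n$ and $\bot$ otherwise, and let $\mu(P_x)=x$. With probability at least $1-\beta$, the sample has more than $2K$ copies of $x$. The most frequent symbol other than $\bot$ is then $x$ after any $K$ corruptions.

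The sample has at most $2\nu$ copies with probability at least $1/2$. Suppose an $\varepsilon$-DP estimator has error below $1/4$ with probability $0.9$. By group privacy, its output on $\bot^n$ lands in each of $2^d$ disjoint balls with probability at least $0.4e^{-2\varepsilon\nu}$. These probabilities sum to more than $1$. ∎

For $K=O(\log(n)/\varepsilon)$ and $\beta=1/\mathrm{poly}(n)$, this applies already at $d=O(\log n)$. The equivalence in [AUZ23] also assumes that the non-private error is at least $n^{-c}$. To meet that assumption, add two nearly identical distributions on new symbols, with opposite statistics of norm $n^{-c}$.

## 6 Applications to Specific Norms

We give one tool for bounding $\Psi_k$ from above and one for bounding it from below. Neither statement refers to graphs.

### 6.1 General Norms

**Proposition 6.1 (Random functionals).** *Let $\varphi$ be a random vector with $\mathbb E\langle\varphi,x\rangle^{2k}\le\|x\|^{2k}$ for all $x$, and with $\mathbb E\varphi\varphi^\top\succ0$. Then $\Psi_k(X)\le8\,\ell(\mathbb E\varphi\varphi^\top)$.*

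*Proof.* Let $f$ be $k$-stable on a sparse graph. Put $a(v)=\langle\varphi,f(v)\rangle$ and
$$R(v)=\max_{\operatorname{dist}(u,v)\le k}|a(u)-a(v)|.$$
A ball of radius $k$ has at most $5^k$ vertices. Hence $\mathbb E_\varphi R(v)^{2k}\le5^k$, and so $\mathbb E_\varphi R(v)^2\le5$.

Let $a_j(v)$ be the maximum of $a$ within distance $j$ of $v$, and let $\bar a=\frac1k\sum_{j=0}^{k-1}a_j$. Then $0\le\bar a-a\le R$. For adjacent $u,v$ we have $a_j(u)\le a_{j+1}(v)$, so telescoping gives $\bar a(u)-\bar a(v)\le R(v)/k$. Taking expectations over both $\varphi$ and the walk, (2) gives
$$\mathbb E(\bar a(V_{k^2})-\bar a(V_0))^2\le k^2\,\mathbb E(\bar a(V_1)-\bar a(V_0))^2\le10 .$$
Therefore $\mathbb E(a(V_{k^2})-a(V_0))^2\le(\sqrt{10}+2\sqrt5)^2\le64$. That is, $\mathbb E\varphi\varphi^\top/64$ is admissible. ∎

Call a matrix $U\in\mathbb R^{d\times k}$ a *contraction* if $\|Ux\|\le\|x\|_2$ for all $x$. The next proof uses the Efron–Stein inequality, as does the sensitivity lower bound of [IKMS26].

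**Proposition 6.2 (Inscribed ellipsoids).** *If $Q$ is $k$-admissible and $U\in\mathbb R^{d\times k}$ is a contraction, then $\operatorname{tr}(U^\top QU)\le C\log(2k)$.*

*Proof.* Let $B=[O_1\cdots O_k]$, where the $O_j$ are independent uniformly random $k\times k$ orthogonal matrices. Then $BB^\top=kI$. Take $x\in\{0,\pm1\}^{k^2}$ with at most $k$ nonzero entries. Every one-dimensional marginal of $Bx$ is subgaussian with variance proxy $\|x\|_2^2/k\le1$. Take a union bound over the at most $(2k^2+1)^k$ such $x$ and a $1/2$-net of the sphere of size at most $5^k$. This gives a choice of $B$ with
$$\|Bx\|_2\le\rho:=C\sqrt{k\log(2k)}\qquad\text{for all such }x.$$

The map $f(w)=UBw/\rho$ is then $k$-stable on the hypercube $\{0,1\}^{k^2}$. Let $F$ be given by Lemma 3.1. For uniform $w$, the Efron–Stein inequality gives $\mathbb E|F-\mathbb EF|_Q^2\le k^2(C/k)^2$. Since $|F-f|_Q\le C$,
$$\frac{k\operatorname{tr}(U^\top QU)}{4\rho^2}=\mathbb E|f-\mathbb Ef|_Q^2\le C.\qquad∎$$

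These tools determine $\Psi_k$ for all norms at both ends of the range of $\varepsilon$. Define
$$\Gamma(X)=\inf\{\ell(Q):|x|_Q\le\|x\|\text{ for all }x\},\qquad\Lambda(X)=\inf_\varphi\ell(\mathbb E\varphi\varphi^\top),$$
where $\varphi$ ranges over random vectors in the dual unit ball with $\mathbb E\varphi\varphi^\top\succ0$.

**Corollary 6.3.** *For every $X$ and $k$,*
$$\Gamma(X)/\sqrt8\le\Psi_k(X)\le C\min\{\sqrt k\,\Gamma(X),\ \Lambda(X)\}\le Cd.$$
*If $k\ge d$, then also $\Psi_k(X)\ge c\,\Lambda(X)/\sqrt{\log(2k)}$.*

*Proof.* The first inequality is (3). For the second, apply Proposition 6.1 with $\varphi\sim\mathcal N(0,Q/(2k))$, or with $\varphi$ in the dual unit ball. For the third, place the unit ball in John position, so that $\|x\|\le\|x\|_2$. Its contact points support a $\varphi$ with $\mathbb E\varphi\varphi^\top=I/d$, and $\ell(I/d)\le d$.

Now let $k\ge d$ and let $Q$ be admissible. The squared 2-summing norm of $Q^{1/2}:X\to\ell_2^d$ is the supremum of $\operatorname{tr}(U^\top QU)$ over contractions with any number of columns. Only $UU^\top$ matters, so $d$ columns suffice, and Proposition 6.2 bounds the supremum by $C\log(2k)$. Pietsch's domination theorem [TJ89] then gives a $\varphi$ in the dual unit ball with $Q\preceq C\log(2k)\,\mathbb E\varphi\varphi^\top$. Lemma A.1(a) completes the proof. ∎

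### 6.2 The $\ell_p$ Norms

**Corollary 6.4.** *Let $\kappa=\min\{k,d\}$. Up to a factor of $C\log(2dk)$,*
$$\Psi_k(\ell_p^d)\approx\begin{cases}d^{1/p}\kappa^{1-1/p},&1\le p\le2,\\ \sqrt d\,\min\{\sqrt k,\ d^{1/p}\},&2\le p\le\infty.\end{cases}$$

*Proof.* For all $p$ we have $\ell(I)\le Cd^{1/p}\sqrt{\log(2d)}$.

*Upper bounds.* Let $p\le2$, and let $\xi$ be a uniform sign vector. Order the coordinates of $x$ by decreasing magnitude. Khintchine's inequality gives
$$\big(\mathbb E\langle\xi,x\rangle^{2k}\big)^{1/(2k)}\le\sum_{i\le\kappa}|x_i|+\sqrt{2k}\Big(\sum_{i>\kappa}x_i^2\Big)^{1/2}\le3\kappa^{1-1/p}\|x\|_p .$$
In the last step, the second sum is empty unless $\kappa=k$, and its entries satisfy $|x_i|\le k^{-1/p}\|x\|_p$. Apply Proposition 6.1 with $\varphi=\xi/(3\kappa^{1-1/p})$.

For $p\ge2$, the choice $Q=d^{2/p-1}I$ gives $\Gamma\le d^{1/2-1/p}\ell(I)$. A uniformly random coordinate functional gives $\Lambda\le\sqrt d\,\ell(I)$. Apply Corollary 6.3.

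*Lower bounds.* Let $Q$ be admissible and let $U$ be a contraction. Averaging Proposition 6.2 over signed permutations of the rows of $U$ gives
$$\operatorname{tr}(Q)\,\|U\|_F^2/d\le C\log(2k).$$
Using $\|z\|_p\ge d^{1/p-1}\|z\|_1$, the bound $(Q^{-1})_{ii}\ge1/Q_{ii}$, and convexity,
$$\ell(Q)\ge c\,d^{1/p-1}\sum_iQ_{ii}^{-1/2}\ge c\,d^{1/p}\sqrt{\frac d{\operatorname{tr}Q}}\ge\frac{c\,d^{1/p}\|U\|_F}{\sqrt{\log(2k)}}.$$

For $p\le2$, let $U$ have $\kappa$ diagonal entries equal to $\kappa^{1/2-1/p}$ and zeros elsewhere. It is a contraction with $\|U\|_F=\kappa^{1-1/p}$.

For $p\ge2$, take a standard Gaussian $d\times k$ matrix. By Chevet's inequality [TJ89], its expected $\ell_2\to\ell_p$ norm is at most $C(\sqrt k+\ell(I))$. Its Frobenius norm is at least $c\sqrt{dk}$ with probability at least $0.9$. Rescaling a suitable realization gives a contraction with $\|U\|_F\ge c\sqrt{dk}/(\sqrt k+\ell(I))$. ∎

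## 7 Conclusions and Future Work

We determined, up to polylogarithmic factors, how much the equivalence of [AUZ23] must lose in each norm. Smoothing a robust estimator and adding Gaussian noise attains this loss, and on some tasks no private estimator does better.

Several questions remain. We have not optimized the logarithmic factors. Our hard tasks are constructed for the purpose and use large alphabets, so it would be useful to know which natural tasks attain the gap. Finally, our transformation is information-theoretic, as are those of [AUZ23], and we do not know for which robust estimators the smoothing step can be carried out efficiently.

## A Useful Facts and Proofs

### A.1 Gaussian Vectors

Part (c) below follows the convexity observation in [DNTT18].

**Lemma A.1.** *Let $Q,Q'\succ0$ and $Z\sim\mathcal N(0,Q^{-1})$.*

*(a) $\ell(tQ)=\ell(Q)/\sqrt t$. If $Q\preceq Q'$, then $\ell(Q')\le\ell(Q)$. Also $\ell((Q^{-1}+Q'^{-1})^{-1})\le\ell(Q)+\ell(Q')$.*

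*(b) $\|x\|\le2\ell(Q)|x|_Q$ for all $x$. With probability at least $1-\beta$, $\|Z\|\le\ell(Q)\big(1+2\sqrt{2\log(1/\beta)}\big)$.*

*(c) The function $\ell$ is convex.*

*Proof.* Part (a) follows by adding independent Gaussians and using Jensen's inequality or the triangle inequality.

For (b), let $|x|_Q=1$. Then $Z=\gamma x+Z'$, where $\gamma$ is standard normal and $Z'$ is independent with mean zero. Hence $\ell(Q)\ge\sqrt{2/\pi}\,\|x\|$. The tail bound is Gaussian concentration for a $2\ell(Q)$-Lipschitz function.

For (c), choose a basis $w_1,\dots,w_d$ in which two given quadratic forms are both diagonal. A form with diagonal entries $q_j$ in this basis has $\ell=\mathbb E\|\sum_jq_j^{-1/2}\gamma_jw_j\|$, with independent standard normal $\gamma_j$. The function $s\mapsto\mathbb E\|\sum_js_j\gamma_jw_j\|$ is convex and even in each coordinate, so it is nondecreasing on the positive orthant. Composing it with the convex functions $q_j^{-1/2}$ preserves convexity. ∎

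### A.2 Reversible Chains in Hilbert Space

The argument below is the forward–backward martingale decomposition used in [NPSS06].

**Lemma A.2.** *Let $(U_t)$ be a stationary reversible finite Markov chain. Let $\Phi$ map its states into a Hilbert space, with $|\Phi(U_{t+1})-\Phi(U_t)|\le\theta$ almost surely. Then for all $s>0$,*
$$\Pr\Big[|\Phi(U_T)-\Phi(U_0)|>\theta\big(1+2\sqrt{2Ts}\big)\Big]\le4e^{-s}.$$

*Proof.* Let $D(u)=\mathbb E[\Phi(U_1)-\Phi(U_0)\mid U_0=u]$, so that $|D|\le\theta$. Define
$$Y=\sum_{t=0}^{T-1}\big(\Phi(U_{t+1})-\Phi(U_t)-D(U_t)\big),\qquad Y'=\sum_{t=1}^{T}\big(\Phi(U_{t-1})-\Phi(U_t)-D(U_t)\big).$$
The terms of $Y$ are martingale differences of norm at most $2\theta$. By reversibility, so are the terms of $Y'$ in reverse order.

A sum of $T$ Hilbert-valued martingale differences of norm at most $b$ has norm exceeding $r$ with probability at most $2e^{-r^2/(2Tb^2)}$ [Pin94, Theorem 3.5]. So with probability at least $1-4e^{-s}$, both $|Y|$ and $|Y'|$ are at most $2\theta\sqrt{2Ts}$. The claim follows from
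$$2\big(\Phi(U_T)-\Phi(U_0)\big)=Y-Y'+D(U_0)-D(U_T).\qquad∎$$
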